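\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}

\newcommand{\paths}{\mathsf{E}}
\newcommand{\group}{\mathcal{G}}
\newcommand{\capacity}{\mathsf{C}}
\newcommand{\arcs}{\mathcal{A}}
\newcommand{\arc}[2]{\langle #1,#2\rangle}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{Priority Coding under Contiguous Blockages: The Capacity Region for Any Number of Paths and Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Asymmetric multilevel diversity coding (MDC) protects prioritized data streams against path blockages. Its capacity region is known for three paths, and beyond that mostly for a small number of streams or of receivers. This paper characterizes the capacity region for any number of paths, any number of priority levels, and unequal path capacities, provided that the blockages are \emph{contiguous}: in every pattern considered, the blocked paths are consecutive in a fixed cyclic order. A single obstacle produces such patterns on non-crossing planar paths, and all patterns on three paths are of this kind. The region is given by a linear program of polynomial size and is achieved by zero-error linear codes. The result holds even if each pattern demands an arbitrary subset of the streams. It also gives the asymmetric Gaussian multiple description rate region, for $\paths$ descriptions and contiguous losses, to within $\frac12\log_2(e(\paths+1))$ bits per description. Once two blocked sectors are allowed, achievability is shown to be undecidable, already for two levels and equal capacities. Finally, for two levels and any number of equal-capacity paths, blocked independently with probabilities at most $1/2$, the capacity region is found when the patterns are grouped by probability thresholds.
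\end{abstract}

\section{Introduction}
A delay-sensitive transmission cannot wait for a blocked link to recover. If several paths join a source to its destination, the source can instead encode in advance, so that its most important data survives severe blockages and the rest survives milder ones. Asymmetric multilevel diversity coding (MDC)~\cite{MTD} models this task. It specifies, for each blockage pattern, which streams must be decoded.

Dogan, Kadiyala, Shah, Cardone, and Fragouli~\cite{source} recently proposed to sort the patterns into a few groups and to leave out those that do not occur, or occur rarely. They studied the resulting capacity region for two priority levels and three paths of equal capacity, and they raised the problem of finding it for more paths. The obstacle is that coding across streams is needed, and that the known solutions for three paths~\cite{MTD,source} rely on case distinctions whose number grows very quickly.

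This paper starts from the observation that three paths have a geometric property that four paths lack. If three paths are placed on a circle, then every set of blocked paths is a sector of the circle. The freedom to select patterns, introduced in~\cite{source}, lets us keep this property for any number $\paths$ of paths. We call such patterns \emph{contiguous}. They describe one obstacle or jammer that covers a range of adjacent beams, and also one burst of packet losses. We show that contiguity alone makes the problem solvable.

Our contributions are the following.
\begin{itemize}
\item For contiguous patterns, we characterize the capacity region for any number of paths, any path capacities, any number of streams, and arbitrary demands, nested or not (Theorem~\ref{thm:main}). The region is described by a linear program of polynomial size, and a single linear construction achieves all of it. The result extends to demands that are linear functions of a uniform source (Theorem~\ref{thm:linear}).
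\item For contiguous losses, we approximate the asymmetric Gaussian multiple description rate region to within $\frac12\log_2(e(\paths+1))$ bits per description, whatever the distortion levels (Theorem~\ref{thm:gauss}).
\item We show that no such characterization exists for two blocked sectors. There, achievability is undecidable, even with two levels and unit capacities (Theorem~\ref{thm:undec}).
\item We solve the two-level problem for any number of unit-capacity paths when the groups are defined by probability thresholds, under independent blockages of probability at most $1/2$ (Theorem~\ref{thm:threshold}). These patterns need not be contiguous.
\end{itemize}

\subsection{Related Work}
When the demand depends only on the number of unblocked paths, encoding the streams separately (superposition coding) is optimal~\cite{PET,RYH,YZ}. This fails for asymmetric demands~\cite{Yeung95}. The closest earlier result is that of Mohajer, Tian, and Diggavi~\cite{MTD}, who solved asymmetric MDC with three descriptions and seven levels. Li, Weber, and Walsh~\cite{LWW} computed the regions of thousands of systems with few encoders and few levels. In the equivalent language of combination networks, Saeedi Bidokhti, Prabhakaran, and Diggavi~\cite{BPD} solved the case of two nested messages when at most three receivers want only the common message. Salman and Varanasi~\cite{SV1,SV2} treated further message sets in which all but two receivers want every message. These last results allow arbitrary access sets but restrict the demands. Theorem~\ref{thm:main} restricts the access sets and allows arbitrary demands. Its case $\paths=3$ covers the MDC problems of~\cite{MTD} and~\cite{source}.

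Several of our tools have precedents. Entropies of cyclic windows were used for symmetric MDC in~\cite{JML}. For a linear code, the variables of our linear program are second differences of the ranks of cyclic intervals. These underlie the characteristic spans of tail-biting trellises~\cite{KV} and the permutations that index positroids~\cite{KLS}. We apply the same differences to the entropies of an arbitrary code. The passage from MDC to Gaussian multiple descriptions is due to~\cite{TMD} for symmetric distortions and to~\cite{MTD} for three descriptions, and it uses the noisy auxiliary source of Ozarow~\cite{Ozarow}. Embedding matroids in networks is an established technique~\cite{DFZ}, and network coding is known to be undecidable in general~\cite{Li}. Our Theorem~\ref{thm:undec} is a reduction from a theorem of Yashfe~\cite{Yashfe}.

\subsection{Paper Organization}
Section~\ref{sec:model} describes the network and recalls the results that we use. Section~\ref{sec:problem} defines the problem. Section~\ref{sec:reduction} reduces code design to a choice of independent vectors. Section~\ref{sec:main} gives the capacity region and its consequences. Section~\ref{sec:beyond} treats patterns that are not contiguous, and Section~\ref{sec:conclusion} concludes.

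\section{System Model and Background}\label{sec:model}
\noindent\textbf{Notation.} We write $[a:b]=\{a,\dots,b\}$. For an index set $J$, we write $X_J=(X_j)_{j\in J}$ for random variables and $R(J)=\sum_{j\in J}R_j$ for numbers. Logarithms are binary unless stated otherwise.

A source is joined to a destination by $\paths\ge2$ edge-disjoint paths. Path $i\in[1:\paths]$ carries $\capacity_i>0$ bits per network use. Path indices are read modulo $\paths$.

\noindent\textbf{Link Blockages.} Each path either delivers its whole block without error or delivers nothing. The destination sees which paths are blocked and the source does not. We identify a \emph{blockage pattern} with its non-empty set $A$ of unblocked paths.

\noindent\textbf{Independent Transversals.} We use Rado's theorem~\cite{Rado} in the following form. Given subspaces $L_1,\dots,L_t$ of a finite-dimensional vector space, there are linearly independent vectors $v_1\in L_1,\dots,v_t\in L_t$ if and only if $\dim\sum_{j\in J}L_j\ge|J|$ for every $J\subseteq[1:t]$.

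\noindent\textbf{Almost Entropic Functions.} This notion is needed only for Section~\ref{sec:beyond}. A set function is \emph{almost entropic} if it is a limit of functions $S\mapsto H(V_S)$, where the $V_i$ are finite random variables. On a given ground set, these functions form a closed convex cone~\cite{ZY}. Yashfe~\cite{Yashfe} proved that no algorithm decides whether the rank function of a given finite matroid is almost entropic.

\section{Problem Formulation}\label{sec:problem}
The source has $m$ independent uniform messages $U_1,\dots,U_m$ of rates $R_1,\dots,R_m$. A code of length $n$ maps them to $X=(X_1,\dots,X_\paths)$, where $X_i$ takes at most $2^{n\capacity_i}$ values. Each pattern $A$ has a \emph{demand} $D(A)\subseteq[1:m]$ and must decode $U_{D(A)}$ from $X_A$. A pattern that is left out of the design has $D(A)=\emptyset$. We assume that every message is demanded by some pattern. The \emph{capacity region} is the closure of the set of rate tuples attained with vanishing error probability, and we call its points \emph{achievable}.

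\noindent\textbf{Applying MDC.} In MDC, the selected patterns form disjoint groups $\group_1,\dots,\group_m$ with $\group_m\neq\emptyset$, and $D(A)=[1:k]$ for $A\in\group_k$. The setting of~\cite{source} has $m=2$ and equal capacities.

\begin{definition}[Contiguous Patterns]
For integers $a\le b\le a+\paths-2$, the \emph{arc} $\arc ab$ is the set of paths $a,a+1,\dots,b$ modulo $\paths$. The full set $[1:\paths]$ is not an arc. We denote by $\arcs$ the set of all $\paths(\paths-1)$ arcs, and we let
\begin{equation}
\arcs_i=\{S\in\arcs:\ i\in S\ \text{or}\ i+1\in S\}.
\end{equation}
A pattern is \emph{contiguous} if it is an arc or the full set. A problem is contiguous if every pattern with a non-empty demand is contiguous.
\end{definition}

\begin{remark}
The complement of an arc is an arc, so a pattern is contiguous exactly when its blocked paths are cyclically consecutive. For $\paths\le3$, every problem is contiguous. For general $\paths$, suppose that the paths are simple plane curves that meet only at the two terminals, numbered in their order around the source. Any two of them form a closed curve. Hence a connected obstacle that avoids the terminals always blocks cyclically consecutive paths.
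\end{remark}

\begin{definition}[Demand and Level of an Arc]
For $S\in\arcs$, let $\Delta(S)=\bigcup_{A\subseteq S}D(A)$. In MDC, $\Delta(S)=[1:\ell(S)]$ for an integer $\ell(S)\in[0:m]$, which we call the \emph{level} of $S$.
\end{definition}

\section{Reduction to Independent Transversals}\label{sec:reduction}
We describe a linear code by what each path fails to see. Let the messages form a vector $u$ in a space $V$, and let path $i$ carry the coset $u+N_i$ of a subspace $N_i$. This takes $\dim V-\dim N_i$ symbols, and pattern $A$ learns $u$ modulo $\bigcap_{i\in A}N_i$. We therefore want large subspaces whose intersections are under control. We obtain them by choosing, for each arc $S$, a number $y_S$ of directions that are hidden from all paths of $S$.

\begin{prop}\label{prop:code}
Let $V$ be a finite-dimensional space over a field $\F$ with $|\F|>\paths$. For $S\in\arcs$, let $L_S\subseteq V$ be a subspace and let $y_S\ge0$ be an integer. Suppose that
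\begin{equation}\label{eq:rado}
\sum_{S\in\mathcal U}y_S\le\dim\sum_{S\in\mathcal U}L_S\quad\text{for all $i$ and all }\mathcal U\subseteq\arcs_i.
\end{equation}
Then there are subspaces $N_1,\dots,N_\paths$ with $\dim N_i=\sum_{S\ni i}y_S$ such that, for every contiguous pattern $A$,
\begin{equation}\label{eq:kernel}
\bigcap_{i\in A}N_i\subseteq\sum_{S\in\arcs:\,S\supseteq A}L_S.
\end{equation}
For $A=[1:\paths]$, the right-hand side is $\{0\}$.
\end{prop}
\begin{proof}
We proceed in two steps.

\noindent 1) \textbf{Choosing the directions.} For each arc $S$, take $y_S$ vectors in $L_S$, and treat their coordinates in a fixed basis of $L_S$ as indeterminates. Let $M_i$ be the matrix whose columns are the vectors of the arcs in $\arcs_i$. Apply Rado's theorem to the list that contains $y_S$ copies of $L_S$ for each $S\in\arcs_i$. By~\eqref{eq:rado}, some assignment gives $M_i$ full column rank. Thus $M_i$ has a minor $g_i$, using all its columns, that is a non-zero polynomial. (Put $g_i=1$ if there are no columns.)

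Each indeterminate occurs in at most one column of $M_i$. Hence $\prod_i g_i$ is a non-zero polynomial of degree at most $\paths<|\F|$ in each indeterminate, and it is non-zero at some point over $\F$. Fix such a point, and let $Y_S\subseteq L_S$ be the span of the vectors of $S$. Then $\dim Y_S=y_S$, and
\begin{equation}\label{eq:direct}
\text{for every $i$, the sum }\textstyle\sum_{S\in\arcs_i}Y_S\text{ is direct.}
\end{equation}

\noindent 2) \textbf{Computing the intersections.} For contiguous $A$, let $N(A)=\sum_{S\in\arcs:\,S\supseteq A}Y_S$, and set $N_i=N(\{i\})$. By~\eqref{eq:direct}, $N_i$ has the stated dimension.

Now let $A=\arc ab$. Every arc that contributes to $N(A)$ contains $b$, and every arc that contributes to $N_{b+1}$ contains $b+1$. Both spaces are therefore partial sums of the same direct sum $\bigoplus_{S\in\arcs_b}Y_S$. Their intersection is the sum of their common terms, that is,
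\[
N(A)\cap N_{b+1}=N(A\cup\{b+1\}).
\]
Induction on $|A|$ gives $\bigcap_{i\in A}N_i=N(A)$ for every contiguous $A$, including the full set. This proves~\eqref{eq:kernel}.
\end{proof}

The spaces $Y_S$ are required to be independent only around each pair of adjacent paths. Taken all together they may be dependent, and this freedom is what permits coding across streams.

\section{Capacity Region for $\paths$ Paths}\label{sec:main}
We first show that every code, linear or not, has quantities that behave like the dimensions $y_S$ above.

\begin{prop}\label{prop:conv}
Let $X=(X_1,\dots,X_\paths)$ be finite random variables. For each arc $S=\arc ab$, define
\begin{equation}\label{eq:mu}
\mu_S=I(X_{a-1};X_{b+1}\mid X_S)\ge0.
\end{equation}
Then the following hold for every $i$.
\begin{enumerate}
\item $\sum_{S\ni i}\mu_S=H(X)-H(X_i)$.
\item Let $W$ be any random variable, $\eta\ge0$, and $\mathcal U\subseteq\arcs_i$. If $I(W;X\mid X_S)\le\eta$ for all $S\in\mathcal U$, then
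\[
\sum_{S\in\mathcal U}\mu_S\le H(X\mid W)+\paths\eta.
\]
\end{enumerate}
\end{prop}
The proof is in Appendix~\ref{app:conv}. We can now state the main result.

\begin{theorem}\label{thm:main}
Consider a contiguous problem with $\paths$ paths, $m$ messages, and arbitrary demands. A non-negative tuple $(R_1,\dots,R_m)$ is achievable if and only if there are real numbers $y_S\ge0$, $S\in\arcs$, such that for all $i\in[1:\paths]$ and all $J\subseteq[1:m]$,
\begin{subequations}\label{eq:region}
\begin{align}
R([1:m])-\sum_{S\ni i}y_S&\le\capacity_i,\label{eq:load}\\
\sum_{S\in\arcs_i:\ J\subseteq\Delta(S)}y_S&\le R([1:m]\setminus J).\label{eq:hide}
\end{align}
\end{subequations}
Every achievable tuple is a limit of rates of zero-error linear codes. The region is the projection of a polyhedron with $O(m\paths^3)$ variables and constraints.
\end{theorem}
\begin{proof}
We prove the three assertions in turn.

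\noindent 1) \textbf{Converse.} Take a sequence of codes whose rates tend to $(R_1,\dots,R_m)$ and whose error probability vanishes. By Fano's inequality, $H(U_{\Delta(S)}\mid X_S)=o(n)$ for every arc $S$. Since every message is demanded, also $H(X)=nR([1:m])+o(n)$. Put $y_S=\mu_S/n$.

Part 1 of Proposition~\ref{prop:conv} and $H(X_i)\le n\capacity_i$ give~\eqref{eq:load} up to $o(1)$. Next apply part 2 with $W=U_J$ and $\mathcal U=\{S\in\arcs_i:J\subseteq\Delta(S)\}$. For $S\in\mathcal U$, we have $I(W;X\mid X_S)\le H(U_J\mid X_S)=o(n)$. Moreover, $H(X\mid U_J)\le nR([1:m]\setminus J)+o(n)$. This gives~\eqref{eq:hide} up to $o(1)$.

The $y_S$ are bounded, so a subsequence converges to a solution of~\eqref{eq:region}. The set of tuples for which~\eqref{eq:region} is solvable is a polyhedron and hence closed. It therefore contains the capacity region.

\noindent 2) \textbf{Achievability.} Fix a field $\F$ of size $2^s>\paths$. Given a solution of~\eqref{eq:region} and a positive integer $t$, let $r_j=\lceil tR_j\rceil$ and $y'_S=\lfloor ty_S\rfloor$. These integers also satisfy~\eqref{eq:hide}. Define
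\[
V=\bigoplus_{j=1}^m\F^{r_j},\quad L_S=\{u\in V:u_j=0\text{ for }j\in\Delta(S)\}.
\]
For non-empty $\mathcal U\subseteq\arcs_i$, let $J=\bigcap_{S\in\mathcal U}\Delta(S)$. Then
\[
\sum_{S\in\mathcal U}y'_S\le\sum_{S\in\arcs_i:\,J\subseteq\Delta(S)}y'_S\le\sum_{j\notin J}r_j=\dim\sum_{S\in\mathcal U}L_S.
\]
So Proposition~\ref{prop:code} applies, and we send $u+N_i$ on path $i$. If $S\supseteq A$, then $\Delta(S)\supseteq D(A)$. By~\eqref{eq:kernel}, two message vectors that look the same to a contiguous pattern $A$ agree on $D(A)$. All demands are thus met with zero error.

By~\eqref{eq:load}, path $i$ carries at most $t\capacity_i+m+\paths^2$ field symbols. These fit into $st+O(1)$ network uses, so the rates tend to $(R_1,\dots,R_m)$ as $t\to\infty$.

\noindent 3) \textbf{Size.} Fix $i$, and join $S\in\arcs_i$ to message $j$ whenever $j\notin\Delta(S)$. The constraints~\eqref{eq:hide} say that the total weight $\sum_{S\in\mathcal U}y_S$ of any set $\mathcal U$ of arcs is at most the total rate of its neighbors. By the max-flow min-cut theorem, this holds if and only if there are flows $z^{(i)}_{S,j}\ge0$ on these edges with $\sum_jz^{(i)}_{S,j}=y_S$ and $\sum_Sz^{(i)}_{S,j}\le R_j$. Over all $i$, there are at most $m\paths^3$ flow variables.
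\end{proof}

For MDC the description is smaller still.

\begin{corollary}\label{cor:mdc}
Consider MDC with $m$ groups of contiguous patterns. Let $T_k=R_1+\dots+R_k$ and $T_0=0$. A non-negative rate tuple is achievable if and only if there are $y_S\ge0$, $S\in\arcs$, such that for all $i\in[1:\paths]$ and $k\in[0:m]$,
\begin{subequations}\label{eq:mdc}
\begin{align}
T_m-\sum_{S\ni i}y_S&\le\capacity_i,\label{eq:mdca}\\
\sum_{S\in\arcs_i:\ \ell(S)\ge k}y_S&\le T_m-T_k.\label{eq:mdcb}
\end{align}
\end{subequations}
\end{corollary}
\begin{proof}
If $J$ has largest element $k$, then $J\subseteq\Delta(S)$ exactly when $\ell(S)\ge k$. Among such sets, $J=[1:k]$ minimizes the right-hand side of~\eqref{eq:hide}. The set $J=\emptyset$ gives $k=0$.
\end{proof}

\noindent\emph{Example 1.} Let $\paths=3$. Suppose that the three single paths have levels $\ell_1\le\ell_2\le\ell_3$, and let $\ell^\star$ be the smallest level of a pair. Write $y_i=y_{\{i\}}$, and let $p$ be the sum of $y_S$ over the three pairs. Then~\eqref{eq:mdcb} implies
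\begin{align*}
y_1+y_2+p&\le T_m-T_{\ell_1},& y_1+y_3+p&\le T_m-T_{\ell_1},\\
y_2+y_3+p&\le T_m-T_{\ell_2},& p&\le T_m-T_{\ell^\star}.
\end{align*}
Adding half of each to the three constraints~\eqref{eq:mdca} gives
\[
\capacity_1+\capacity_2+\capacity_3\ge T_{\ell_1}+\tfrac12T_{\ell_2}+\tfrac12T_{\ell^\star}+T_m.
\]
This is inequality (P5) of~\cite[Theorem 1]{MTD}.\hfill\qed

\noindent\emph{Example 2.} Let $m\ge2$, and take $\paths=m+1$ paths of unit capacity. Let $\group_k=\{[1:k]\}$ for $k<m$, and let $\group_m$ consist of all patterns with one blocked path. The rates $R_k=1$ satisfy~\eqref{eq:mdc}, with $y_S=1$ on arcs of size $m-1$ and $y_S=0$ otherwise. A corresponding code sends $U_1,\dots,U_m$ and their sum.

Under superposition coding, some path of $[1:k]$ must devote rate at least $1/k$ to $U_k$. The other paths together must devote rate at least $1$ to it, since that path may be blocked. The total capacity needed is at least $m+\sum_{k=1}^m1/k$, against $m+1$. For $m=2$ this is the network coding case of~\cite{source}. As $m$ grows, the redundancy of superposition coding exceeds the optimum by an unbounded factor.\hfill\qed

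\smallskip
\noindent\textbf{Linear Demands.} The two propositions also cover the computation of functions. Let the source emit one independent uniform vector of $\F_q^d$ per network use. Each contiguous pattern $A$ must recover a linear function $f_A$ of every source vector. After passing to a quotient space, we may assume that $\bigcap_A\ker f_A=\{0\}$. Let $L_S=\bigcap_{A\subseteq S}\ker f_A$.

\begin{theorem}\label{thm:linear}
In this setting, the closure of the set of capacity vectors (in $q$-ary symbols) that allow vanishing error consists of the vectors $(\capacity_i)$ for which some real $y_S\ge0$ satisfy~\eqref{eq:rado} and $d-\sum_{S\ni i}y_S\le\capacity_i$ for all $i$. Zero-error linear codes give the same closure.
\end{theorem}
\begin{proof}
For the converse, repeat step 1 above with logarithms to base $q$. Given $\mathcal U\subseteq\arcs_i$, let $W$ be the source block reduced modulo $L=\sum_{S\in\mathcal U}L_S$. Every $S\in\mathcal U$ decodes the source modulo $L_S\subseteq L$, and hence decodes $W$. Since $H(X\mid W)\le n\dim L$, we obtain~\eqref{eq:rado}.

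For achievability, choose $s$ with $q^s>\paths$, and view $st$ source vectors as an element of $(\F_{q^s}^d)^t$. The maps $f_A$ extend to $\F_{q^s}$-linear maps on this space, and all dimensions in~\eqref{eq:rado} are multiplied by $t$. Apply Proposition~\ref{prop:code} with $\lfloor ty_S\rfloor$. Since $L_S\subseteq\ker f_A$ for $S\supseteq A$, all demands are met. Path $i$ carries at most $t\capacity_i+\paths^2$ symbols of $\F_{q^s}$, and we let $t\to\infty$.
\end{proof}

\noindent\textbf{Gaussian Multiple Descriptions.} Now let an i.i.d.\ unit-variance Gaussian source be encoded into $\paths$ descriptions of rates $\capacity_i$. Fix $1=d_0\ge d_1\ge\dots\ge d_m>0$. Each pattern in $\group_k$ must reconstruct the source with mean squared error at most $d_k$. Let $\mathcal R_{\rm MD}$ be the set of rate vectors for which this is possible, up to arbitrarily small excess in rates and distortions. Let $\mathcal P$ be the polyhedron of vectors $(\capacity_i)$ for which~\eqref{eq:mdc} is solvable with $T_k=\frac12\log(1/d_k)$.

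\begin{theorem}\label{thm:gauss}
Suppose that all patterns in the groups are contiguous, and let $\gamma=\frac12\log(e(\paths+1))$. Then
\[
\mathcal P\subseteq\mathcal R_{\rm MD}\quad\text{and}\quad\mathcal R_{\rm MD}+(\gamma,\dots,\gamma)\subseteq\mathcal P.
\]
\end{theorem}
The proof is in Appendix~\ref{app:gauss}. The gap depends neither on $m$ nor on the distortions.

\section{Beyond Contiguous Patterns}\label{sec:beyond}
In this section we consider MDC with two levels and unit capacities, as in~\cite{source}, but with any number of paths. We use the following inner bound, which is proved by random binning in Appendix~\ref{app:bin}.

\begin{prop}\label{prop:bin}
Let $m=2$ and $\capacity_i=1$ for all $i$. A non-negative pair $(R_1,R_2)$ is achievable if there is an almost entropic function $h$ on $[1:\paths]$ such that $h(\{i\})\le1$ for all $i$, and
\begin{align*}
&R_1+h(A)\le|A| &&\text{for all }A\in\group_1,\\
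&R_2\le h(B),\quad R_1+R_2\le|B| &&\text{for all }B\in\group_2.
\end{align*}
\end{prop}

By Theorem~\ref{thm:main}, achievability of rational rates with rational capacities can be decided in polynomial time when one sector is blocked. With two sectors it cannot be decided at all.

\begin{theorem}\label{thm:undec}
No algorithm decides, given $\paths$ unit-capacity paths, groups $\group_1,\group_2$, and an integer $r$, whether $(R_1,R_2)=(1,r)$ is achievable. This holds even if every pattern in $\group_2$ is contiguous and every pattern in $\group_1$ is either contiguous or has exactly two unblocked paths.
\end{theorem}
The proof is in Appendix~\ref{app:undec}.

Some structure in the groups is therefore necessary. It was suggested in~\cite{source} to discard the patterns whose probability is below a threshold. We now solve the case in which the two groups are also separated by a threshold. Let the paths be blocked independently with probabilities $0<q_1\le\dots\le q_\paths\le1/2$, so that pattern $A$ has probability $P(A)=\prod_{i\in A}(1-q_i)\prod_{i\notin A}q_i$. For $\theta_1\le\theta_2$, let
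\begin{equation}\label{eq:thr}
\begin{split}
\group_2&=\{A\ne\emptyset:P(A)\ge\theta_2\},\\
\group_1&=\{A\ne\emptyset:\theta_1\le P(A)<\theta_2\}.
\end{split}
\end{equation}

\begin{theorem}\label{thm:threshold}
Consider unit-capacity paths and the groups~\eqref{eq:thr}, with $\group_2\neq\emptyset$. Let $\kappa=\min_{B\in\group_2}|B|$ and $K=[1:\kappa]$. A non-negative pair $(R_1,R_2)$ is achievable if and only if there is $x\in[0,1]^\kappa$ with $x(K)=R_2$ and
\begin{equation}\label{eq:thrregion}
R_1+x(A)\le|A|\quad\text{for all }A\in\group_1\cup\group_2,\ A\subseteq K.
\end{equation}
\end{theorem}
\begin{proof}
Let $\mathcal F=\group_1\cup\group_2$. Replacing a path of $A$ by a path outside $A$ with a smaller index does not decrease $P(A)$. So $\group_2$ and $\mathcal F$ are closed under such replacements. In particular, $K\in\group_2$.

\noindent 1) \textbf{Converse.} Put $x_i=H(X_i\mid X_{[1:i-1]},U_1)/n\in[0,1]$. Since $K\in\group_2$, Fano's inequality gives $x(K)=R_2+o(1)$. For $A\in\mathcal F$ with $A\subseteq K$, the chain rule and Fano's inequality give
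\[
x(A)\le H(X_A\mid U_1)/n\le|A|-R_1+o(1).
\]
We then pass to a convergent subsequence.

\noindent 2) \textbf{Achievability.} Suppose that $i<j$ and $x_i>x_j$. Exchanging these two values can increase $x(A)$ only if $j\in A$ and $i\notin A$. In that case the new value is the old value of $x$ on $(A\setminus\{j\})\cup\{i\}\in\mathcal F$. The exchange thus preserves~\eqref{eq:thrregion}, and we may assume $x_1\le\dots\le x_\kappa$. With $x_0=0$, define
\[
h(A)=\sum_{j=1}^\kappa(x_j-x_{j-1})\min\{|A\cap[j:\paths]|,\ \kappa-j+1\}.
\]
Each minimum is the rank function of a maximum distance separable code on the paths $[j:\paths]$. Hence $h$ is almost entropic. Also $h(\{i\})=x_{\min\{i,\kappa\}}\le1$.

If $|A|\ge\kappa$, then each minimum equals $\kappa-j+1$, so $h(A)=x(K)=R_2$. Moreover, \eqref{eq:thrregion} for $K$ gives $R_1+R_2\le\kappa\le|A|$.

If $A\in\mathcal F$ and $|A|<\kappa$, replace the paths of $A\setminus K$ by the $|A\setminus K|$ largest elements of $K\setminus A$. The resulting set $A'\subseteq K$ lies in $\mathcal F$. For every $j\in K$ it satisfies
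\[
|A'\cap[j:\kappa]|=\min\{|A\cap[j:\paths]|,\ \kappa-j+1\}.
\]
Hence $h(A)=x(A')\le|A|-R_1$. All conditions of Proposition~\ref{prop:bin} hold.
\end{proof}
Thus the region is that of the $\kappa$ most reliable paths alone. All other patterns of the two groups are served with no loss of rate.

\section{Conclusions and Future Work}\label{sec:conclusion}
For contiguous blockage patterns, the capacity region of MDC is given by a linear program of polynomial size and is achieved by linear codes. This holds for any number of paths and streams, and also when the demands are not nested. With two blocked sectors the problem is undecidable, although two-level groups defined by probability thresholds remain solvable. We leave open the case of threshold groups with three or more levels. We also do not know whether the gap in Theorem~\ref{thm:gauss} must grow with $\paths$.

\appendices
\section{Proof of Proposition~\ref{prop:conv}}\label{app:conv}
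By rotating the indices, we may take $i=0$. The arcs in $\arcs_0$ are exactly the arcs $\arc ab$ with
\[
2-\paths\le a\le1,\qquad\max\{a,0\}\le b\le a+\paths-2,
\]
and each is listed once. Those that contain path $0$ are those with $a\le0$.

Fix $a$, and let $a\le\beta\le a+\paths-2$. By the chain rule for mutual information, and because $X_{a+\paths-1}=X_{a-1}$,
\begin{align}
\sum_{b=\beta}^{a+\paths-2}\mu_{\arc ab}&=I\big(X_{a-1};X_{[\beta+1:a+\paths-1]}\mid X_{[a:\beta]}\big)\notag\\
&=H\big(X_{a-1}\mid X_{[a:\beta]}\big).\label{eq:tele}
\end{align}
Taking $\beta=0$ and summing over $a\le0$ gives
\[
\sum_{S\ni0}\mu_S=\sum_{a=2-\paths}^0H\big(X_{a-1}\mid X_{[a:0]}\big)=H(X)-H(X_0),
\]
which is part 1.

For part 2, let $Q\subseteq[2-\paths:1]$ be the set of left endpoints of the arcs in $\mathcal U$. For $a\in Q$, let $S_a$ be the shortest arc in $\mathcal U$ that starts at $a$. With the convention $[1:0]=\emptyset$, we have
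\begin{align*}
\sum_{S\in\mathcal U}\mu_S
&\stackrel{\rm(a)}{\le}\sum_{a\in Q}H(X_{a-1}\mid X_{S_a})\\
&\stackrel{\rm(b)}{\le}\sum_{a\in Q}\big(H(X_{a-1}\mid X_{S_a},W)+\eta\big)\\
&\stackrel{\rm(c)}{\le}\sum_{a=2-\paths}^1H\big(X_{a-1}\mid X_{[a:0]},W\big)+\paths\eta\\
&\stackrel{\rm(d)}{=}H(X\mid W)+\paths\eta.
\end{align*}
Here (a) uses~\eqref{eq:tele} and $\mu_S\ge0$; (b) uses $I(X_{a-1};W\mid X_{S_a})\le I(X;W\mid X_{S_a})\le\eta$; (c) holds because $S_a$ contains the paths $[a:0]$ and the added terms are non-negative; and (d) is the chain rule in the order $X_0,X_{-1},\dots,X_{1-\paths}$.

\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}
The Gaussian source is successively refinable~\cite{EC}: it can be encoded into layers of rates $T_k-T_{k-1}$ so that the first $k$ layers give distortion $d_k$, up to arbitrarily small excess. Sending these layers with the zero-error codes of Theorem~\ref{thm:main} proves $\mathcal P\subseteq\mathcal R_{\rm MD}$.

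For the other inclusion, take a code for a source block $Z$ of length $n$, with descriptions $X$, rates $\capacity_i$, and distortions at most $d_k$. We suppress the arbitrarily small excess in rates and distortions. It changes $\capacity_i$ and $\gamma$ by arbitrarily small amounts below, and $\mathcal P$ is closed. Put $y_S=\mu_S/n$ and $\tau=H(X)/n$.

Fix $k\ge1$. Let $W=Z+G$, where $G$ is independent of $Z$ and has i.i.d.\ Gaussian entries of variance $\paths d_k$. In this appendix $h$ denotes differential entropy. If $\ell(S)\ge k$, then $W$ can be estimated from $X_S$ with mean squared error at most $(\paths+1)d_k$. Hence
\[
h(W\mid X_S)\le\tfrac n2\log\big(2\pi e(\paths+1)d_k\big).
\]
The same bound holds for $h(W\mid X)$, since $\group_m\ne\emptyset$. We also have $h(W\mid X)\ge h(W\mid Z)=\frac n2\log(2\pi e\paths d_k)$ and $h(W)\ge\frac n2\log(2\pi e)$. Therefore
\begin{align*}
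I(W;X\mid X_S)&\le\tfrac n2\log(1+1/\paths)\le\tfrac{n}{2\paths}\log e,\\
I(W;X)&\ge nT_k-\tfrac n2\log(\paths+1).
\end{align*}
Apply part 2 of Proposition~\ref{prop:conv} once with this $W$ and once with a constant $W$. With $T'_k=\max\{T_k-\gamma,0\}$, we obtain
\[
\sum_{S\in\arcs_i:\,\ell(S)\ge k}y_S\le\tau-T'_k,\qquad k\in[0:m].
\]
In particular $\tau\ge T'_m$. Part 1 gives $\tau-\sum_{S\ni i}y_S\le\capacity_i$.

These are the constraints~\eqref{eq:mdc} for the cumulative rates $T'_1,\dots,T'_m,\tau$, where an extra level $m+1$ is demanded only by the full pattern. Discarding that level, we see that the cumulative rates $T'_k$ are achievable with capacities $\capacity_i$.

Now add $\gamma$ to each capacity, and concatenate messages of cumulative rates $T_k$ in order of priority. Repeat the first $n\min\{\gamma,T_m\}$ bits on every path. The remaining bits have cumulative rates $T'_k$, so they can be sent with the original capacities. By Corollary~\ref{cor:mdc}, $(\capacity_i+\gamma)_i\in\mathcal P$.

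\section{Proof of Proposition~\ref{prop:bin}}\label{app:bin}
Fix a small $\delta>0$, and let $R'_j=(1-2\delta)R_j$. Since $(1-\delta)h$ is almost entropic, there are finite random variables $V_1,\dots,V_\paths$ with $H(V_i)<1$ and $R'_1+H(V_A)<|A|$ for $A\in\group_1$. If $R_2>0$, we can also ensure $R'_2<H(V_B)$ for $B\in\group_2$. Note that $R'_1+R'_2<|B|$ for $B\in\group_2$.

For each value $u_2$, draw $n$ i.i.d.\ copies of $(V_1,\dots,V_\paths)$, denoted by $(V_i^n(u_2))_i$. For each path $i$, value $u_1$, and sequence $v_i^n$, draw an independent uniform label $f_i(u_1,v_i^n)\in\{0,1\}^n$. Path $i$ carries $f_i(u_1,V_i^n(u_2))$. For any fixed $\epsilon>0$, the transmitted sequences are jointly $\epsilon$-typical with probability tending to one.

A pattern $A\in\group_1$ looks for the value $u_1$ for which some typical $v_A^n$ has the received labels. A wrong value qualifies with probability at most $2^{n(R'_1+H(V_A)+\epsilon-|A|)}$.

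A pattern $B\in\group_2$ decodes in three steps.
\begin{enumerate}
\item It finds the value $u_1$ for which some $u_2$ gives the received labels. The error probability is at most $2^{n(R'_1+R'_2-|B|)}$.
\item For each $i\in B$, it finds the typical sequence $v_i^n$ with the received label. The error probability is at most $2^{n(H(V_i)+\epsilon-1)}$.
\item If $R_2>0$, it finds $u_2$ from $V_B^n(u_2)$. Another value gives the same typical sequence with probability at most $2^{n(R'_2-H(V_B)+\epsilon)}$.
\end{enumerate}
For small $\epsilon$, all these bounds vanish as $n\to\infty$. Hence $(R'_1,R'_2)$ is achievable, and we let $\delta\to0$.

\section{Proof of Theorem~\ref{thm:undec}}\label{app:undec}
Let $M$ be a finite matroid of rank $r$. Deleting loops does not affect whether its rank function is almost entropic, so we assume that $M$ has no loops and that $r\ge1$. We construct groups for which $(1,r)$ is achievable if and only if this rank function is almost entropic. The theorem then follows from~\cite{Yashfe}.

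\noindent\textbf{Construction.} Each path is labeled by an element of $M$ or by a symbol $*$. The labels around the circle are the concatenation of the following words, with sets listed in any order.
\begin{itemize}
\item For each basis $F$, take the word $(*,F)$. Its $r+1$ paths form a pattern in $\group_2$.
\item For each circuit $\{t_1,\dots,t_k\}$, where $k\ge2$, choose sets $F,F'$ of size $r-k+1$ such that $F\cup\{t_1,\dots,t_{k-1}\}$ and $\{t_2,\dots,t_k\}\cup F'$ are bases. Take the word $(*,F,t_1,\dots,t_k,F',*)$. Its first $r+1$ paths form a pattern in $\group_2$, and so do its last $r+1$ paths. Its middle $k$ paths form a pattern in $\group_1$.
\end{itemize}
We also put in $\group_1$ every single path labeled $*$, and every pair of paths labeled by the same element of $M$. Only these pairs can fail to be contiguous. Every path lies in some pattern of $\group_2$.

\noindent\textbf{From the matroid to a code.} Suppose that the rank function is almost entropic. Let $h(A)$ be the rank of the set of labels on $A$, ignoring $*$. Then $h$ is almost entropic, and $h(\{i\})\le1$. We have $h(A)=|A|-1$ on $\group_1$, and $h(B)=r=|B|-1$ on $\group_2$. By Proposition~\ref{prop:bin}, $(1,r)$ is achievable.

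\noindent\textbf{From a code to the matroid.} Take codes with vanishing error and rates tending to $(1,r)$. Let $h$ be a limit point of the functions $A\mapsto H(X_A\mid U_1)/n$. Each of these is a non-negative combination of entropy functions, so $h$ is almost entropic. We have $h(\{i\})\le1$. By Fano's inequality, $h(A)\le|A|-1$ on $\group_1$ and $h(B)=r$ on $\group_2$.

It follows that $h$ vanishes on the paths labeled $*$. The other $r$ paths of a pattern in $\group_2$ then have joint value $r$, so $h$ equals the cardinality on every subset of them. In particular, every path labeled by an element has value $1$. Two paths labeled by the same element have joint value $1$. By submodularity, they can replace each other in any set without changing $h$. So $h$ induces an almost entropic function $g$ on the elements of $M$.

The basis words give $g(F)=|F|$ for every independent set $F$. The circuit words then give $g(Q)=|Q|-1=g(Q\setminus\{t\})$ for every circuit $Q$ and every $t\in Q$. Now let $F$ be a maximal independent subset of an arbitrary set $Y$. Each $t\in Y\setminus F$ lies in a circuit contained in $F\cup\{t\}$, so submodularity gives $g(Y)=g(F)=|F|$. Thus $g$ is the rank function of $M$, which is therefore almost entropic.

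\end{document}
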